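# TOTALLY DISCONNECTED MULTIFUNCTIONS SATISFYING THE CODERIVATIVE CRITERIA FOR OPENNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, in infinite dimensions, the openness theorems of Durea cannot be strengthened to the lifting of arcs. For every infinite dimensional Banach space $X$ and every finite dimensional $Y\neq\{0\}$, we construct a multifunction from $X$ to $Y$ whose graph is closed and totally disconnected. At each point, the Clarke, contingent and paratingent cones of the graph coincide with a subspace that projects isomorphically onto $Y$. This subspace can be made to vary with any concave modulus of continuity that violates Osgood's condition, and with no modulus that satisfies it. We deduce that Durea's multiplier rule, for the usual subdifferentials, extends to minima along arcs only in finite dimensions.

**MSC 2020.** 49J53, 49J52, 34G20, 54C60.

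**Key words.** Abstract subdifferential, coderivative, openness at a linear rate, tangent cone, totally disconnected set, Osgood condition.

## 1. INTRODUCTION AND PRELIMINARY RESULTS

Our purpose is to determine how much can be added to the conclusion of the openness theorems of M. Durea [6]. These theorems are stated for an abstract subdifferential and continue work of B. Mordukhovich [11] and A. D. Ioffe [9]. On a finite dimensional domain, openness at a linear rate implies that short segments in the range lift to arcs in the graph. We prove that on every infinite dimensional Banach space the graph may contain no arc at all, even if the range is the real line and the graph has the tangent cones of a $C^1$ curve. We also find the exact continuity condition on the derivative that excludes this behavior.

Two classical theorems explain why no such example exists in $\mathbb R^n$. A closed subset of $\mathbb R^n$ whose Clarke and paratingent cones coincide everywhere is a $C^1$ manifold (see F. Bigolin and G. H. Greco [2]). Moreover, a continuous vector field tangent to a closed subset of $\mathbb R^n$ has trajectories in that subset (M. Nagumo [12]). The second theorem is known to fail in infinite dimensions, because Peano's existence theorem fails there [5, 8, 13]. Our example has a different cause: its differential equation has a global solution through every point of the space.

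All spaces are real Banach spaces, and products carry the sum norm. We write $B(x,r)$ for an open ball, $d(x,S)$ for the distance to a set, $L(X,Y)$ for the space of bounded linear operators, and $t_+=\max\{t,0\}$. For a closed set $S$ and $x\in S$ we use three cones:

- the *Clarke cone* $T_C(S,x)$ consists of all $v$ such that $d(u+tv,S)/t\to0$ as $u\to x$ in $S$ and $t\downarrow0$;
- the *contingent cone* $T_B(S,x)$ consists of all limits of $(u_k-x)/t_k$, with $u_k\to x$ in $S$ and $t_k>0$;
- the *paratingent cone* $T_P(S,x)$ consists of all limits of $(u_k-u_k')/t_k$, with $u_k,u_k'\to x$ in $S$ and $t_k>0$.

One always has $T_C\subset T_B\subset T_P$.

Let $\partial$ be an abstract subdifferential in the sense of [6]. The normal cone $N(S,x)$ is the subdifferential at $x$ of the indicator function of $S$, and $T(S,x)$ is its negative polar. For $F:X\rightrightarrows Y$ with closed graph and $z\in\operatorname{Gr}F$, the derivative and the coderivative are given by
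$$\operatorname{Gr}DF(z)=T(\operatorname{Gr}F,z),\qquad D^*F(z)(y^*)=\{x^*\mid (x^*,-y^*)\in N(\operatorname{Gr}F,z)\}.$$
We recall three of the axioms (P1)–(P8) of [6], in the forms needed here.

(P3) For convex functions, $\partial$ is the subdifferential of convex analysis.

(P7) If a Lipschitz function $f$ has a local minimum on $S$ at $u_0$, then for each $\delta>0$ there are $u_1\in B(u_0,\delta)$, $u_2\in S\cap B(u_0,\delta)$, $u_1^*\in\partial f(u_1)$ and $u_2^*\in N(S,u_2)$ with $\|u_1^*+u_2^*\|<\delta$.

(P8) If $u_k\to u$ in $S$, $u_k^*\in N(S,u_k)$ and $u_k^*\to u^*$ weak-star, then $u^*\in N(S,u)$.

The following conditions at a point $z\in\operatorname{Gr}F$ appear in [6]:
$$\|x^*\|\ge a\|y^*\|\ \text{ for some } a>0,\text{ all } z'\in\operatorname{Gr}F\text{ near }z\text{ and all }x^*\in D^*F(z')(y^*);\tag{1}$$
$$0\in D^*F(z)(y^*)\ \Longrightarrow\ y^*=0;\tag{2}$$
$$DF(z)(X)=Y.\tag{3}$$
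Under (P1)–(P7), condition (1) implies openness at a linear rate around $z$ [6, Theorem 4]. If also $\dim Y<\infty$ and (P8) holds, then (2) implies (1) [6, proof of Corollary 1]. Condition (3), from [6, Remark 4], implies (2).

The axioms place no upper bound on the normal cones of general nonconvex sets, so an example requires one.

**Definition 1.** We call $\partial$ *moderate* if, for each closed set $S$, the graph of $N(S,\cdot)$ lies in the smallest sequentially norm $\times$ weak-star closed set containing the graph of Clarke's normal cone.

The Fréchet, Dini–Hadamard, Mordukhovich and Clarke subdifferentials are moderate, as is Ioffe's $G$-subdifferential, since their normal cones lie in Clarke's. They remain moderate if sequential limits are added, as often as necessary, to obtain (P8).

**Definition 2.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It satisfies *Osgood's condition* if $\int_0^1dt/\omega(t)=\infty$.

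Every modulus satisfies
$$|\omega(s)-\omega(t)|\le\omega(|s-t|),\qquad \omega(ct)\le c\,\omega(t)\ \ (c\ge1),\qquad \min\{1,t\}\le\omega(t)/\omega(1).\tag{4}$$

## 2. MAIN RESULTS

Recall that $F$ is *open at a linear rate* around $(x,y)\in\operatorname{Gr}F$ if there are $a,r,\tau>0$ such that $B(v,at)\subset F(B(u,t))$ whenever $(u,v)\in\operatorname{Gr}F\cap(B(x,r)\times B(y,r))$ and $0<t\le\tau$. The next lemma is a standard compactness argument (compare [1]).

**Lemma 1.** *Let $F$ have closed graph and be open at a linear rate around $(x,y)$. Let $\|w\|=1$, and suppose that $F^{-1}([y,y+w])$ lies in a finite dimensional subspace. Then there are $T>0$ and a Lipschitz curve $\gamma:[0,T]\to X$ with $\gamma(0)=x$ and $y+tw\in F(\gamma(t))$ for all $t\in[0,T]$.*

*Proof.* Take $0<T<\min\{1,r\}$ with $2T/a<\min\{r,\tau\}$, and put $h=T/k$. Starting from $x_0=x$, openness gives points $x_1,\dots,x_k$ with $y+ihw\in F(x_i)$ and $\|x_i-x_{i-1}\|<2h/a$. The polygons with value $x_i$ at time $ih$ are $2/a$-Lipschitz and lie in a fixed finite dimensional subspace. A subsequence converges uniformly, and the limit has the required property because the graph is closed. □

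Our main result is the following construction.

**Theorem 1.** *Let $X$ be a Banach space, and let $Y\neq\{0\}$ be finite dimensional or isomorphic to $\ell_2$. Let $A\in L(X,Y)$ have infinite dimensional kernel and a right inverse $R_0\in L(Y,X)$. Let $\varepsilon>0$, and let $\omega$ be a modulus with $\int_0^1dt/\omega(t)<\infty$. Then there are a nonempty closed set $M\subset X$ and a map $R:X\to L(Y,X)$ such that:*

a) *any two points of $M$ are separated by a relatively open and closed subset of $M$; in particular, $M$ is totally disconnected;*

b) *for all $x,x'\in X$,*
$$AR(x)=\mathrm{id}_Y,\qquad\|R(x)-R_0\|\le\varepsilon,\qquad\|R(x)-R(x')\|\le\varepsilon\,\omega(\|x-x'\|);$$

c) *for all $x\in M$ and $w\in Y$,*
$$d\big(x+R(x)w,\ M\cap A^{-1}(Ax+w)\big)\le\varepsilon\|w\|\min\{1,\omega(\|w\|)\};$$

d) *$T_C(M,x)=T_B(M,x)=T_P(M,x)=R(x)(Y)$ for every $x\in M$;*

e) *for every $x\in X$ there is a $C^1$ map $\gamma:Y\to X$ with $\gamma(Ax)=x$, $A\gamma(y)=y$ and $\gamma'(y)=R(\gamma(y))$ for all $y\in Y$.*

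The points of $M$ will encode the convergent sequences in a countable dense subset of $Y$. One group of coordinates records the terms of the sequence, which disconnects $M$. A second group records the speed of convergence, which makes $M$ closed. The combination of discrete coordinates with a convergence requirement is modelled on Erdős's space [7]. The use of non-uniqueness for $s'=\omega(s)$ in infinitely many directions comes from the counterexamples to Peano's theorem [5, 8, 13].

*Proof.* Replacing $\omega$ by $\min\{1,\omega\}$, we assume that $\omega\le1$. Since $\varepsilon$ is arbitrary, (4) also allows us to assume that $Y$ is a Hilbert space.

*Step 1: coordinates and bump functions.* Fix a countable dense set $D\subset Y$. Let $\mathcal Q$ be the countable family of balls $B(c,1/n)$ with $c\in D$ and $n\in\mathbb N=\{1,2,\dots\}$. For $Q\in\mathcal Q$, let $2Q$ be the concentric open ball of twice the radius.

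By Mazur's theorem, $\ker A$ contains a normalized basic sequence. We index it as $(e_i)_{i\in I}$, where $I$ is the disjoint union of $\mathbb N\times D$ and $\mathcal Q\times\mathbb N$. All series below converge absolutely, so the order of the indices is irrelevant. The coefficient functionals $e_i^*$ are uniformly bounded and separate the points of the closed span $E$ of the $e_i$. We extend them to $X$ by the Hahn–Banach theorem and compose them with $\mathrm{id}_X-R_0A$, so that they vanish on $R_0(Y)$.

Choose $C\ge\max\{1,\|A\|,\sup_i\|e_i^*\|\}$ and put
$$\kappa=1+\frac2{\omega(1)},\qquad \eta=\min\Big\{1,\frac{\varepsilon}{C(\kappa+4)}\Big\}.$$
Fix numbers $\eta_Q>0$ with $\sum_Q\eta_Q=\eta$.

The function $\Omega(t)=\int_0^tds/\omega(s)$ is an increasing bijection of $[0,\infty)$. Let $\rho$ be its inverse, extended by $0$ to the negative numbers. Then $\rho\in C^1(\mathbb R)$ and $\rho'=\omega\circ\rho$. For $Q=B(c,r)$ define
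$$b_Q(y)=\lambda_Q\big(r^2-\|y-c\|^2\big)_+^2,\qquad\varphi_Q=\rho\circ b_Q .$$
We take $\lambda_Q>0$ so small that $\varphi_Q\le\eta_Q$, $\|b_Q'\|\le\eta_Q$, and $b_Q'$ is $\eta_Q$-Lipschitz.

The function $\varphi_Q$ is positive exactly on $Q$, and
$$\varphi_Q'=\omega(\varphi_Q)\,b_Q'.$$
Hence $\|\varphi_Q'\|\le\eta_Q\le1$, and $\varphi'_Q$ vanishes outside $Q$. By (4),
$$\|b_Q'(y)-b_Q'(y')\|\le(\kappa-1)\eta_Q\,\omega(\|y-y'\|),\qquad\|\varphi_Q'(y)-\varphi_Q'(y')\|\le\kappa\eta_Q\,\omega(\|y-y'\|).\tag{5}$$

*Step 2: the field $R$.* For $x\in X$ put
$$\xi_{Q,j}(x)=\Big(e^*_{Q,j}(x)-\sup_{l\neq j}e^*_{Q,l}(x)\Big)_+,\qquad W_Q(x)=\sum_j\omega(\xi_{Q,j}(x))\,e_{Q,j}.$$
Each $\xi_{Q,j}$ is $2C$-Lipschitz. For given $Q$ and $x$, at most one of the numbers $\xi_{Q,j}(x)$ is nonzero. Therefore
$$\|W_Q(x)\|\le1,\qquad\|W_Q(x)-W_Q(x')\|\le2\,\omega(2C\|x-x'\|)\le4C\,\omega(\|x-x'\|).$$
Define
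$$R(x)w=R_0w+\sum_Q\big(b_Q'(Ax)w\big)W_Q(x).$$
Then $AR(x)=\mathrm{id}_Y$ and $\|R(x)-R_0\|\le\eta$. By (5),
$$\|R(x)-R(x')\|\le\eta C(\kappa+4)\,\omega(\|x-x'\|).$$
This proves b).

To prove e), fix $x\in X$ and put $y_0=Ax$. Let $J$ be the set of those $Q$ for which $s_Q:=\xi_{Q,j(Q)}(x)>0$ for some, necessarily unique, index $j(Q)$. For $Q\in J$ put
$$g_Q(y)=\rho\big(\Omega(s_Q)+b_Q(y)-b_Q(y_0)\big).$$
Then $g_Q\ge0$, $g_Q(y_0)=s_Q$ and $g_Q'=\omega(g_Q)b_Q'$. Since $\|g_Q'\|\le\eta_Q$, the formula
$$\gamma(y)=x+R_0(y-y_0)+\sum_{Q\in J}(g_Q(y)-s_Q)\,e_{Q,j(Q)}$$
defines a $C^1$ map with $\gamma(y_0)=x$ and $A\gamma(y)=y$.

For $Q\in J$, only the coordinate $(Q,j(Q))$ varies among the coordinates $(Q,j)$ of $\gamma(y)$. It exceeds the supremum of the others by $g_Q(y)\ge0$. Hence $W_Q(\gamma(y))=\omega(g_Q(y))e_{Q,j(Q)}$. For $Q\notin J$ we have $W_Q(\gamma(y))=W_Q(x)=0$. Termwise differentiation now gives $\gamma'(y)=R(\gamma(y))$.

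*Step 3: the set $M$.* Let $\Sigma$ be the set of all sequences $\sigma=(\sigma_n)$ in $D$ that converge in $Y$. If $\sigma$ is eventually in $2Q$, put
$$\nu_Q(\sigma)=\min\{j\in\mathbb N\mid\sigma_n\in2Q\text{ for all }n\ge j\}.$$
For $\sigma\in\Sigma$ with limit $y$, define
$$\Phi(\sigma)=R_0y+\eta\sum_{n}2^{-n}e_{n,\sigma_n}+\sum_{Q\ni y}\varphi_Q(y)\,e_{Q,\nu_Q(\sigma)},\tag{6}$$
and let $M=\Phi(\Sigma)$. We have $A\Phi(\sigma)=y$, and the first series shows that $\Phi$ is injective. At $x=\Phi(\sigma)$ the definition of $R$ becomes
$$R(x)w=R_0w+\sum_{Q\ni y}\big(\varphi_Q'(y)w\big)\,e_{Q,\nu_Q(\sigma)}.\tag{7}$$

Suppose that $\Phi(\sigma^k)\to x\in X$, and put $y=Ax$. We claim that $x=\Phi(\sigma)$ for some $\sigma\in\Sigma$ such that:

(i) for each $n$, $\sigma^k_n=\sigma_n$ for all large $k$;

(ii) for each $Q$ with $y\in2Q$, $\nu_Q(\sigma^k)=\nu_Q(\sigma)$ for all large $k$.

First, $y^k:=A\Phi(\sigma^k)$ tends to $y$. If $\sigma_n^k\ne\sigma_n^l$, then $\|\Phi(\sigma^k)-\Phi(\sigma^l)\|\ge\eta2^{-n}/C$. So $\sigma^k_n$ is eventually constant in $k$, and (i) defines a sequence $\sigma$ in $D$.

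Next let $P\in\mathcal Q$ contain $y$. Then $\varphi_P(y^k)\ge\varphi_P(y)/2>0$ for large $k$. If $k,l$ are large and $\nu_P(\sigma^k)\neq\nu_P(\sigma^l)$, then
$$\|\Phi(\sigma^k)-\Phi(\sigma^l)\|\ge\varphi_P(y)/(2C).$$
Thus $\nu_P(\sigma^k)$ is eventually equal to a constant $j_P$. By (i), $\sigma_n\in2P$ for all $n\ge j_P$. Since $P$ can be arbitrarily small, $\sigma$ converges to $y$.

If $y\in2Q$, choose $P\ni y$ with $2P\subset2Q$. For large $k$, the sequences $\sigma^k$ and $\sigma$ agree at all indices below $j_P$, and both lie in $2Q$ from the index $j_P$ on. This gives (ii).

By (i) and (ii), each term of (6) for $\sigma^k$ converges to the corresponding term for $\sigma$. When $y\notin Q$, this just means that $\varphi_Q(y^k)\to0$. The terms are dominated by $\eta2^{-n}$ and $\eta_Q$, so $x=\Phi(\sigma)$.

The claim shows that $M$ is closed. By (i), the maps $\Phi(\sigma)\mapsto\sigma_n$ are locally constant on $M$. They separate points, and a) follows.

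*Step 4: proof of c).* Let $x=\Phi(\sigma)$, $y=Ax$ and $w\in Y$. Choose $\tau\in\Sigma$ with limit $y+w$, and put
$$\sigma^k=(\sigma_1,\dots,\sigma_k,\tau_{k+1},\tau_{k+2},\dots).$$
Then $\Phi(\sigma^k)\in M\cap A^{-1}(y+w)$. By (6) and (7),
$$\|\Phi(\sigma^k)-x-R(x)w\|\le2^{1-k}\eta+\sum_Q\|\Delta_Q^k\|,$$
where
$$\Delta_Q^k=\varphi_Q(y+w)\,e_{Q,\nu_Q(\sigma^k)}-\big(\varphi_Q(y)+\varphi_Q'(y)w\big)\,e_{Q,\nu_Q(\sigma)}$$
and terms with zero coefficient are omitted.

If $y\notin Q$ or $y+w\notin Q$, one of the two coefficients vanishes. If both points lie in $Q$, then $\sigma$ and $\tau$ are eventually in $2Q$, so $\nu_Q(\sigma^k)=\nu_Q(\sigma)$ for large $k$. In either case, (5) gives for large $k$
$$\|\Delta_Q^k\|=|\varphi_Q(y+w)-\varphi_Q(y)-\varphi_Q'(y)w|\le\kappa\eta_Q\|w\|\,\omega(\|w\|).$$
Also $\|\Delta_Q^k\|\le\eta_Q(2+\|w\|)$ for every $k$. By dominated convergence,
$$\limsup_{k\to\infty}\|\Phi(\sigma^k)-x-R(x)w\|\le\kappa\eta\|w\|\,\omega(\|w\|),$$
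which proves c).

*Step 5: proof of d).* Let $x=\Phi(\sigma)$ and $y=Ax$. For $u\in M$ and $t>0$, property c) gives
$$d(u+tR(x)w,M)\le t\|w\|\big(\|R(x)-R(u)\|+\varepsilon\,\omega(t\|w\|)\big).$$
Hence $R(x)(Y)\subset T_C(M,x)$. It remains to show that $T_P(M,x)\subset R(x)(Y)$.

For each $i\in I$ there is a $C^1$ function $g_i:Y\to\mathbb R$ with
$$e_i^*(u)=g_i(Au)\ \text{ for }u\in M\text{ near }x,\qquad g_i'(y)=e_i^*\circ R(x).\tag{8}$$
Indeed, for $i\in\mathbb N\times D$ a constant function works, by (i). For $i=(Q,j)$, take $g_i=\varphi_Q$ if $y\in2Q$ and $j=\nu_Q(\sigma)$, and take $g_i=0$ otherwise. Then (8) follows from (ii) and (7), together with the fact that $\varphi_Q$ vanishes near $y$ when $y\notin2Q$.

Let $v=\lim(u_k-u_k')/t_k\in T_P(M,x)$. A $C^1$ function is strictly differentiable, so (8) yields
$$e_i^*(v)=g_i'(y)Av=e_i^*(R(x)Av)\qquad(i\in I).$$
We have $u-R_0Au\in E$ for every $u\in M$, and therefore $v-R_0Av\in E$. By (7), $v-R(x)Av\in E$ as well. All coordinates of this vector vanish, so $v=R(x)Av$. □

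**Corollary 1.** *In the setting of Theorem 1, put $F(x)=\{Ax\}$ for $x\in M$ and $F(x)=\emptyset$ otherwise. Then $\operatorname{Gr}F$ is closed and totally disconnected, and*
$$B(Ax,at)\subset F(B(x,t))\quad\text{for all }x\in M,\ t>0,\qquad\text{where }a=(\|R_0\|+2\varepsilon)^{-1}.$$
*At each $z=(x,Ax)\in\operatorname{Gr}F$, the cones $T_C$, $T_B$ and $T_P$ of the graph equal $\{(R(x)w,w)\mid w\in Y\}$. For every moderate $\partial$, conditions (1), (2) and (3) hold at every such $z$, and $w\in DF(z)(R(x)w)$ for all $w\in Y$.*

*Proof.* The graph is the image of $M$ under the linear embedding $x\mapsto(x,Ax)$. Its topological properties and its tangent cones are therefore given by a) and d). The inclusion of balls follows from b) and c).

Clarke's normal cone to the graph is thus
$$N_0(z)=\{(x^*,y^*)\mid R(x)^*x^*+y^*=0\}.$$
Since $R$ is continuous and weak-star convergent sequences are bounded, $N_0$ has the stability property (P8). Consequently $N(\operatorname{Gr}F,z)\subset N_0(z)$ for every moderate $\partial$.

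If $x^*\in D^*F(z)(y^*)$, then $y^*=R(x)^*x^*$, which gives (1) and (2). Taking polars gives $(R(x)w,w)\in T(\operatorname{Gr}F,z)$, and hence (3). □

When $X$ is infinite dimensional and $0<\dim Y<\infty$, every surjection $A\in L(X,Y)$ satisfies the hypotheses of Theorem 1. So the example exists for every such pair of spaces.

**Remark 1.** Theorems 1 and 3 of [6] also require, on a ball, that the multifunction be upper semicontinuous with nonempty proximinal values. The multifunction $u\mapsto F(u)\cup\{y_1\}$ has these properties on all of $X$. If $y_1$ is far from the reference value, its graph coincides with $\operatorname{Gr}F$ in the region where the coderivative is tested. These additional hypotheses therefore do not produce arcs in that region.

**Remark 2.** By Lemma 1, the kernel of $A$ must be infinite dimensional. Also, a) cannot be strengthened to zero-dimensionality. To see this, let $F$ be open at rate $a$ around $z$, and let $U$ be a sufficiently small open and closed neighborhood of $z$ in its closed graph. Choose $w$ and $y^*$ of norm one with $y^*(w)=1$. Ekeland's principle gives a point of $U$ from which $(u,v)\mapsto y^*(v)$ decreases on $U$ at a rate less than $a/(2+a)$. But for small $t$, openness allows us to replace $v$ by $v-atw/2$ while moving $u$ by less than $t$, which is a contradiction.

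We now show that the condition on $\omega$ is optimal. The next result is a version, for abstract subdifferentials, of the classical existence theorems on closed sets (compare [10, 12]). The auxiliary function in its proof follows the idea of the mean value inequalities of F. H. Clarke and Yu. S. Ledyaev [4].

**Theorem 2.** *Let $X,Y$ be Banach spaces, let $\partial$ satisfy* (P3) *and* (P7) *on $X\times Y$, and let $F:X\rightrightarrows Y$ have closed graph $S$. Let $\omega$ be a modulus satisfying Osgood's condition. Suppose that $R:S\to L(Y,X)$ satisfies*
$$w\in DF(z)(R(z)w),\qquad\|R(z)-R(z')\|\le\omega(\|z-z'\|)\qquad(z,z'\in S,\ w\in Y).\tag{9}$$
*Then for all $(x,y)\in S$ and $\|w\|\le1$ there are $T>0$ and a $C^1$ curve $\gamma:[0,T]\to X$ with $\gamma(0)=x$ and $y+tw\in F(\gamma(t))$ for all $t\in[0,T]$.*

*Proof.* The field $V(z)=(R(z)w,w)$ has modulus $\omega$, and $z^*(V(z))\le0$ for all $z^*\in N(S,z)$. Fix $z\in S$ and $h>0$, and put $v=V(z)$ and $\theta_0=\omega(h(1+\|v\|))$. We first show that
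$$d(z+hv,S)\le h\theta_0\quad\text{if }\theta_0<1.\tag{10}$$

Otherwise $p=z+hv$ satisfies $d(p,S)>\theta h+2\delta$ for some $\theta\in(\theta_0,1]$ and all small $\delta>0$. The function
$$\psi(u)=\min_{0\le t\le h}\big(\|u+tv-p\|+\theta t\big)$$
is nonnegative, convex and $1$-Lipschitz, with $\psi(z)\le\theta h$. Ekeland's principle gives $u_0\in S$ with $\psi(u_0)\le\theta h$ that minimizes $\psi+\delta\|\cdot-u_0\|$ on $S$. By (P7) and (P3), there are $u_1\in B(u_0,\delta)$, $u_2\in S\cap B(u_0,\delta)$, $p^*\in\partial\psi(u_1)$ and $z^*\in N(S,u_2)$ with $\|p^*+z^*\|\le2\delta$.

Since $\psi(u_1)\le\theta h+\delta<\|u_1-p\|$, the minimum defining $\psi(u_1)$ is attained at some $t>0$. Then $\psi(u_1+tv)\le\psi(u_1)-\theta t$, so $p^*(v)\le-\theta$. The identity $u_1-z=(u_1+tv-p)+(h-t)v$ gives $\|u_2-z\|\le h(1+\|v\|)+3\delta$. Hence
$$\theta-2\delta\|v\|\le z^*(v)\le z^*(v-V(u_2))\le(1+2\delta)\,\omega\big(h(1+\|v\|)+3\delta\big).$$
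Letting $\delta\to0$ yields $\theta\le\theta_0$. This contradiction proves (10).

Put $z_0=(x,y)$ and $T=(1+\omega(1)+\|V(z_0)\|)^{-1}$. Take $k$ with $2\omega(1/k)\le1$, and let $h=T/k$. At points of $S$ within distance $1$ of $z_0$ we have $h(1+\|V\|)\le1/k$. So (10) gives, successively, $z_1,\dots,z_k\in S$ with
$$\|z_{i+1}-z_i-hV(z_i)\|\le2h\,\omega(1/k),\qquad\|z_{i+1}-z_i\|\le1/k.$$
Let $\zeta_k$ be the polygon with $\zeta_k(ih)=z_i$. For $k,l\ge n$, the function $\Delta=\|\zeta_k-\zeta_l\|$ satisfies
$$\Delta(t)\le U(t):=6T\omega(1/n)+\int_0^t\omega(\Delta(s))\,ds.$$
Thus $U'\le\omega(U)$, and so $\int_{U(0)}^{U(T)}ds/\omega(s)\le T$. By Osgood's condition, $U(T)\to0$ as $n\to\infty$, uniformly in $k,l\ge n$.

The polygons therefore converge uniformly to a curve $\zeta$ in $S$, and $\zeta(t)=z_0+\int_0^tV(\zeta(s))\,ds$. Its second component is $y+tw$, and its first component is the required curve. □

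Corollary 1 with $\varepsilon\le1$ and Theorem 2 give the exact threshold.

**Corollary 2.** *Let $\dim X=\infty$ and $0<\dim Y<\infty$. Let $\partial$ be moderate and satisfy* (P3) *and* (P7) *on $X\times Y$, as Clarke's subdifferential does. For a modulus $\omega$, the following are equivalent:*

a) *whenever $F:X\rightrightarrows Y$ has nonempty closed graph and admits a field $R$ satisfying (9), the graph contains an arc;*

b) $\int_0^1dt/\omega(t)=\infty$.

For instance, a modulus equal to $t\log(1/t)$ near $0$ forces arcs. A modulus equal to $t\log^2(1/t)$ near $0$ allows a totally disconnected graph, although the field in Theorem 1 is then Hölder continuous of every order less than $1$.

We close the section by comparing these results with earlier counterexamples. Those of J. M. Borwein and Q. J. Zhu [3] show that rules of the limiting calculus, including openness criteria, fail in infinite dimensions without additional assumptions. In Corollary 1, both the criteria and their conclusions hold. A. N. Godunov [8] disproved Peano's theorem in every infinite dimensional Banach space. S. A. Shkarin [13] did so with an arbitrary non-Osgood modulus, in spaces having an infinite dimensional complemented subspace with an unconditional basis. In these two results one equation lacks solutions, while the underlying set is the whole space. In Theorem 1 the equation is solvable, by e), and it is the tangent set that contains no nonconstant curve. We know of no earlier example of a totally disconnected closed set with a continuous, nowhere vanishing tangent field.

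## 3. AN APPLICATION TO AN OPTIMIZATION PROBLEM

Let $Y\ne\{0\}$ and $Z$ be finite dimensional spaces, ordered by closed convex pointed cones $Y_+$ and $Z_+$, with $\operatorname{int}Y_+\neq\emptyset$. Given $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$ with closed graphs, put $H(x)=F(x)\times G(x)$ and consider
$$(\mathrm P)\qquad\min F(x);\quad0\in G(x)+Z_+ .$$
A pair $(x,y)\in\operatorname{Gr}F$ is *feasible* if $0\in G(x)+Z_+$. Under (P1)–(P8), Theorem 5 of [6] asserts the following rule at every weak local minimum $(x_0,y_0)$:

(MR) For each $z_0\in G(x_0)\cap(-Z_+)$, some nonzero linear functional on $Y\times Z$ is nonnegative on $DH(x_0,y_0,z_0)(X)$.

Classical multiplier rules are proved by variations along curves, and so they need only minimality along curves. We ask whether the same is true of (MR).

**Definition 3.** A feasible pair $(x_0,y_0)$ is an *arcwise weak minimum* if every continuous path of feasible pairs $(x(t),y(t))$ starting at $(x_0,y_0)$ satisfies $y_0-y(t)\notin\operatorname{int}Y_+$ for all small $t\ge0$.

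**Theorem 3.** a) *If $\dim X<\infty$ and $\partial$ satisfies* (P1)–(P7) *of* [6] *and* (P8) *as stated above, then* (MR) *holds at every arcwise weak minimum.*

b) *If $\dim X=\infty$, there is a problem* (P) *with feasible pairs such that every feasible pair is an arcwise weak minimum, while* (MR) *fails at every feasible pair for every moderate $\partial$.*

*Proof.* a) Suppose that (MR) fails for some $z_0$. If $0\in D^*H(x_0,y_0,z_0)(y^*,z^*)$, then by polarity $(y^*,z^*)$ is nonnegative on $DH(x_0,y_0,z_0)(X)$, so it is zero. Thus $H$ satisfies (2). By the results of [6] recalled in Section 1, $H$ is open at a linear rate around $(x_0,y_0,z_0)$.

Take $q\in\operatorname{int}Y_+$ of norm one. Lemma 1 gives a curve $\gamma$ starting at $x_0$ with $y_0-tq\in F(\gamma(t))$ and $z_0\in G(\gamma(t))$. The pairs $(\gamma(t),y_0-tq)$ are feasible, so $(x_0,y_0)$ is not an arcwise weak minimum.

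b) Choose a surjection $A=(A_1,A_2)\in L(X,Y\times Z)$, and let $M$ be given by Theorem 1, say with $\omega(t)=\sqrt t$. Let $F$ and $G$ be the restrictions of $A_1$ and $A_2$ to $M$, with empty values elsewhere. Their graphs are closed, and feasible pairs exist because $A(M)=Y\times Z$.

Every continuous path in $M$ is constant, and $0\notin\operatorname{int}Y_+$. So every feasible pair is an arcwise weak minimum. On the other hand, $H$ is the multifunction of Corollary 1. Its derivative is onto $Y\times Z$ at every point, and no nonzero functional is nonnegative on $Y\times Z$. Hence (MR) fails. □
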